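# One Neuron Suffices: A Complexity Trichotomy for Shapley Interactions in Minimal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are #P-hard to compute for a network of two ReLU neurons or a single attention layer. That result concerns first-order attributions at exponentially high precision, and leaves open which coarser guarantees can be certified. We determine this for interactions of every order. For a single neuron with any non-affine activation from a broad class, exact computation is #P-hard, and relative approximation falls into one of three regimes. Either it has a deterministic fully polynomial scheme, or it is NP-hard but possible with an NP oracle, or even the *sign* of the interaction is #P-hard. The regime can be read off the shape of the activation. One ReLU neuron passes through all three at orders one, two and three, while one GELU neuron is in the hardest regime already for the Shapley value. We extend the classification to every ReLU network of fixed size. For a single attention layer over two tokens, we prove that the sign is #P-hard at every order even when all parameters lie in $\{-1,0,1\}$.

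## 1 Introduction

Shapley values and their interaction indices describe how features, alone and in groups, affect a prediction. Verification-based algorithms now enclose these quantities between provable bounds (Boetius et al., 2026; Anonymous, 2027). To explain the limits of such algorithms, Anonymous (2027, Theorem 4.2) prove that the Shapley value is #P-hard for *(i)* two ReLU neurons and *(ii)* one softmax attention layer over two tokens.

This theorem leaves three gaps. First, it asks for an exponentially small error, whereas a user may only want a few correct digits, or to know whether a feature supports or opposes the prediction. In both of its reductions, the Shapley value is trivially non-negative. Second, it treats two particular non-linearities at order one. Third, both reductions need exponentially large weights, and their instances become easy when the weights are small integers.

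**Our contributions.** We strengthen both parts of the theorem and supply matching algorithms. Table 1 summarises the results.

**A trichotomy for one neuron.** Theorem 3.2 determines the complexity of relative approximation for every admissible activation and every order. It covers the Shapley, Banzhaf, Shapley–Taylor and Faithful Shapley indices. A few first-order special cases were known, notably exact hardness for one ReLU (Aziz, 2013). Section 5 lists them.

**A classification of fixed-size ReLU networks.** Theorem 3.3 shows that the sign is #P-hard unless the network is essentially a single neuron. For two ReLU neurons, it is #P-hard at every order.

**Hardness of attention with ternary parameters.** Theorem 4.1 removes both the large weights and the high-precision output from the attention result.

Table 1: **Complexity of Relative Approximation.** "NP" means NP-hard, but possible in randomised polynomial time with an NP oracle. "#P" means that even the sign is #P-hard. Exact computation is #P-hard in every cell.

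| Model | Order 1 | Order 2 | Order $\ge3$ |
|---|---|---|---|
| One ReLU, leaky ReLU, softplus or ELU neuron | FPTAS | NP | #P |
| One absolute-value neuron | NP | NP | #P |
| One sigmoid, tanh or clipped ReLU neuron | NP | #P | #P |
| One GELU or SiLU neuron | #P | #P | #P |
| Maximum of two affine functions | #P | NP | #P |
| Two ReLU neurons | #P | #P | #P |
| One attention layer, two tokens, ternary parameters | #P | #P | #P |

## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$, $w(S)=\sum_{i\in S}w_i$, and $D_hg(u)=g(u+h)-g(u)$. A function is *piecewise affine* if it is continuous and is affine, with rational coefficients, on each cell of a finite arrangement of rational hyperplanes.

### 2.1 Interaction Indices

Given a network $f:\mathbb R^d\to\mathbb R$, an input $\mathbf x$ and a baseline $\mathbf y$, let $v(S)$ be the value of $f$ at the point that agrees with $\mathbf x$ on $S$ and with $\mathbf y$ elsewhere. Fix an order $k\ge1$ and a probability measure $\mu$ on $[0,1]$. The *interaction index* of a target $K\subseteq[d]$ with $|K|=k$ is

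$$\mathcal I(K)=\sum_{T\subseteq[d]\setminus K}\lambda_{d-k}(|T|)\sum_{S\subseteq K}(-1)^{k-|S|}v(T\cup S),\qquad \lambda_n(t)=\int p^t(1-p)^{n-t}\,d\mu(p).$$

These are cardinal-probabilistic indices (Fujimoto et al., 2006). Throughout, we assume that $\mu((0,1))>0$ and that $\lambda_n(t)$ is rational and computable in time polynomial in $n$. For $k=1$, we also assume that $\mu$ is symmetric about $1/2$.

The uniform measure gives the Shapley interaction index, which is the Shapley value for $k=1$. The point mass at $1/2$ gives the Banzhaf index and, after rescaling, the Fourier coefficients. The $\mathrm{Beta}(1,k)$ and $\mathrm{Beta}(k,k)$ distributions give the top-order Shapley–Taylor and Faithful Shapley indices.

### 2.2 Computational Problems

An instance consists of a network with rational parameters in binary, rational $\mathbf x,\mathbf y$, a target $K$, and a precision $L$ in unary. We write $\mathcal I=\mathcal I(K)$.

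- **EVAL:** compute $\mathcal I$ to within $2^{-L}$.
- **APPROX:** given $\varepsilon\in(0,1)$, compute $\mathcal I$ to within $\varepsilon|\mathcal I|+2^{-L}$.
- **SIGN:** output a sign, which must be that of $\mathcal I$ whenever $|\mathcal I|>2^{-L}$.

An *FPTAS* solves APPROX deterministically in time polynomial in the instance size and $1/\varepsilon$. The term $2^{-L}$ accommodates transcendental activations. For piecewise-affine networks it can be dropped, since $\mathcal I$ is then a rational of polynomial length.

Hardness refers to polynomial-time Turing reductions. A multiplicative approximation reveals the sign, so hardness of SIGN applies to *every* approximation factor.

## 3 Classifying Minimal Neural Networks

**Definition 3.1 (Admissible Activations).** A Lipschitz function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if

1. $\mathbb R$ splits into finitely many intervals on each of which $\sigma$ is convex or concave;
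2. $\sigma(u)=\alpha_\pm u+\beta_\pm+O(|u|^{-c})$ as $u\to\pm\infty$, for some constants $\alpha_\pm,\beta_\pm$ and $c>0$;
3. $\sigma(u)$ is computable to within $2^{-L}$ in time polynomial in $L$ and the length of $u\in\mathbb Q$;
4. $\sigma$ is piecewise affine, or $\alpha_-\alpha_+=0$.

We call $\sigma$ a *mirror* activation if it is convex or concave and its graph is symmetric about a vertical line.

Every activation in Table 1 is admissible, and $|u|$ is a mirror activation. A *$\sigma$-neuron* is a network $f(\mathbf z)=\sigma(\mathbf w^{\mathsf T}\mathbf z+b)$.

**Theorem 3.2 (Trichotomy for One Neuron).** *Fix a non-affine admissible $\sigma$, an order $k\ge1$ and an index as in Section 2.1. For $\sigma$-neurons, EVAL is #P-hard. Moreover:*

**(A)** *If $k=1$ and $\sigma$ is monotone and unbounded, there is an FPTAS.*

**(B)** *Suppose that $k=1$ and $\sigma$ is monotone and bounded, or $k=1$ and $\sigma$ is a mirror activation, or $k=2$ and $\sigma$ is convex or concave. Then SIGN takes polynomial time. APPROX is NP-hard for every fixed $\varepsilon<1$, and has a fully polynomial randomised algorithm with an NP oracle.*

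**(C)** *In all other cases, including every $k\ge3$, SIGN is #P-hard.*

*All hardness statements hold for $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$.*

*Proof Sketch.* The index is the expectation of a $k$-th difference of $\sigma$ at a random weighted sum. For (A), we compress the distribution of this sum while approximately preserving the expectation of every translate of $\sigma'$. In (B), the integrand has constant sign, possibly after pairing coalitions with their complements, but it can isolate the solutions of a partition instance. For (C), we balance positive against negative contributions so that the point of balance encodes a subset-sum count.

Regimes (A) and (B) differ unless $\mathrm P=\mathrm{NP}$. Regimes (B) and (C) differ unless the polynomial hierarchy collapses, since that hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991).

A ReLU network of fixed size has the form $f(\mathbf z)=F(\mathbf W\mathbf z+\mathbf b)$. The first layer is part of the instance, and the remaining layers form a fixed piecewise-affine *head* $F:\mathbb R^m\to\mathbb R$.

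**Theorem 3.3 (Fixed-Size ReLU Networks).** *Let $F$ be piecewise affine and not affine. Suppose that $k=1$ and $F(\mathbf u)=\sigma(\mathbf n^{\mathsf T}\mathbf u)$, or that $k\ge2$ and $F(\mathbf u)-\sigma(\mathbf n^{\mathsf T}\mathbf u)$ is affine, for a rational vector $\mathbf n$ and a piecewise-affine $\sigma$. Then Theorem 3.2 for $\sigma$ holds for networks with head $F$. Otherwise, SIGN is #P-hard, already for $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$.*

*Proof Sketch.* For $k\ne2$, any other head restricts on some line to an activation in regime (C). For $k=2$, two non-parallel creases produce a mixed difference that takes both signs.

In particular, SIGN is #P-hard at every order for the heads $\mathrm{ReLU}(u_1)\pm\mathrm{ReLU}(u_2)$.

## 4 Attention with Ternary Parameters

The reductions of Section 3 use weights with many bits, and they must. For Boolean $\mathbf x,\mathbf y$ and polynomially bounded integer weights, a first layer of fixed width takes polynomially many values. Dynamic programming then counts coalitions by size and first-layer value, as for voting games (Mann & Shapley, 1962). By linearity, this also handles one hidden layer of any width.

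Attention behaves differently. We use the model of Anonymous (2027, Definition C.17). An affine embedding produces tokens $\mathbf h_1,\mathbf h_2$. Position $i$ outputs the average of the vectors $\mathbf W_V\mathbf h_j$ with weights proportional to $\exp\langle\mathbf W_Q\mathbf h_i,\mathbf W_K\mathbf h_j\rangle$. An affine read-out follows.

**Theorem 4.1 (Ternary Attention).** *For every $k\ge1$ and every index as in Section 2.1, SIGN is #P-hard for one single-head attention layer over two tokens. This holds for $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$, with all embedding, attention and read-out parameters in $\{-1,0,1\}$.*

*Proof Sketch.* The attention logit is a negated sum of squares, which vanishes exactly on the valid computations of a Boolean circuit. The value vector carries the output of the circuit.

## 5 Related Work

**Hardness of SHAP.** Van den Broeck et al. (2022) prove #P-hardness for logistic regression under product distributions, and Arenas et al. (2023) prove inapproximability for DNF formulas. Marzouk et al. (2025a) show hardness of baseline SHAP for sigmoid networks, and Marzouk et al. (2025b) study width and depth in binarised networks. Our starting point is Theorem 4.2 of Anonymous (2027). Its two constructions compute a clipped ReLU neuron and a sigmoid neuron, so both lie in regime (B) at order one.

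**Voting and Bankruptcy Games.** The Shapley value of a weighted voting game is #P-hard to compute (Deng & Papadimitriou, 1994) and NP-hard to distinguish from zero (Matsui & Matsui, 2001). The latter argument underlies our bounded monotone case. Faliszewski & Hemaspaandra (2009) prove that comparing power indices across two games is PP-complete. Subtracting the two games gives hardness of the first-order sign for *four* ReLU neurons.

A ReLU neuron with positive weights is a bankruptcy game, whose Shapley value is #P-hard (Aziz, 2013). It has a *randomised* approximation scheme (Liben-Nowell et al., 2012; Yamazaki & Matsui, 2025). Yamazaki & Matsui (2025, Theorem 3.3) also prove that comparing this value with half the player's weight is NP-complete. That is essentially the case $\sigma(u)=|u|$, $k=1$ of (B), and our mirror argument extends their pairing of reversed permutations.

**Approximate Counting.** The algorithm for (A) follows the pattern of deterministic knapsack counting (Gopalan et al., 2010; Štefankovič et al., 2012; Gawrychowski et al., 2018). Those methods preserve one-sided tails, which suffices when $\sigma'$ is monotone. To handle derivatives that rise, fall and vanish on intervals, we use the idea of sensitivity bounds from coreset theory (Langberg & Schulman, 2010).

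## 6 Limitations and Future Work

**Activations.** Condition 4 of Definition 3.1 is used only for non-monotone activations at order one. We do not classify first-order approximation for activations such as $u-2\tanh u$, and we do not treat superlinear activations.

**Worst-Case Instances.** Our lower bounds do not preclude efficient certification of trained networks. In Theorem 4.1, the players are input coordinates rather than whole tokens, and the token dimension grows polynomially. The dynamic program of Section 4 shows that a fixed dimension would be tractable.

## 7 Conclusion

Among non-affine ReLU networks of fixed size, relative-error certificates are available in polynomial time in just one case, unless $\mathrm P=\mathrm{NP}$: first-order attributions of a monotone, unbounded function of one weighted sum. From order three on, a single neuron makes even the sign #P-hard. One attention layer does so at every order with ternary parameters.

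# Appendix

## A Proofs

Appendix A.1 collects common tools and proves exact hardness. Appendices A.2 to A.4 treat regimes (A) to (C). Appendices A.5 and A.6 prove Theorems 3.3 and 4.1.

### A.1 Conventions and Exact Hardness

Constants may depend on $\sigma$ (or $F$), $k$ and $\mu$. Absorbing $\mathbf x,\mathbf y$ into the parameters gives $v(S)=\sigma(b+w(S))$. Our reductions take $\mathbf x=\mathbf 1_d$ and $\mathbf y=\mathbf 0_d$. If the targets have weights $h_1,\dots,h_k$, then

$$\mathcal I=\mathbb E\,g(b+w(T)),\qquad g=D_{h_1}\cdots D_{h_k}\sigma.\tag{1}$$

Here we draw $p\sim\mu$ and put each non-target player into $T$ independently with probability $p$. The same formula holds for a head $F$ with vector weights.

Each $\lambda_n(t)$ is a positive rational of polynomial length, so $\lambda_n(t)\ge2^{-\mathrm{poly}(n)}$. Negating $\sigma$, reflecting its argument, or translating it by a rational does not change the complexity.

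We say that $g$ *decays* if $g(u)=O(|u|^{-c})$ as $|u|\to\infty$. The letter $M$ denotes a large integer. An error $O(M^{-c})$ falls below $2^{-L}$ for an $M$ with $O(L)$ bits.

**Lemma A.1 (Faliszewski & Hemaspaandra, 2009, proof of Theorem 2.8 in the arXiv version).** *Let $a_1,\dots,a_n,q$ and $t\le n$ be positive integers such that every $U\subseteq[n]$ with $a(U)=q$ has size $t$. Computing the number $Z$ of such sets is #P-hard.*

**Lemma A.2 (Bisection).** *Let $G$ be $O(1)$-Lipschitz on a fixed segment with rational endpoints, non-positive at one end and non-negative at the other. Suppose that we can query the sign of $G$, with a correct answer whenever $|G|>2^{-L}$. Then $O(L)$ queries find a rational $\theta$ with $|G(\theta)|\le2^{1-L}$.*

*Proof.* Bisection maintains one endpoint with $G\le2^{-L}$ and one with $G\ge-2^{-L}$. After $O(L)$ steps, their values differ by at most $2^{-L}$. ∎

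**Lemma A.3 (Finite Differences).** *Let $\sigma$ be admissible and non-affine.*

*(i) For fixed $h$, $D_h^j\sigma$ decays for $j\ge2$, and $D_h\sigma(u)=\alpha_\pm h+O(|u|^{-c})$ as $u\to\pm\infty$.*

*(ii) For some rational $h>0$, no $D_h^j\sigma$ with $j\ge1$ vanishes identically, and $D_h^j\sigma$ takes both signs for every $j\ge3$.*

*(iii) If $k=1$ and $\sigma$ is not monotone, or $k=2$ and $\sigma$ is neither convex nor concave, then $D_h^k\sigma$ takes both signs for some rational $h>0$.*

*Proof.* Part (i) follows from condition 2.

For (ii), choose a rational $h>0$ with $D_h^2\sigma\not\equiv0$. It exists because a continuous midpoint-affine function is affine. Suppose that $D_h^j\sigma$ does not take both signs, where $j\ge3$. Then $D_h^{j-1}\sigma$ is monotone along each progression $u+h\mathbb Z$ and tends to zero at both ends, so it vanishes identically. Induction on $j$ gives (ii).

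For (iii), continuity provides rationals $h',h''>0$ such that $D_{h'}^k\sigma$ is positive somewhere and $D_{h''}^k\sigma$ is negative somewhere. Choose a rational $h$ of which both are integer multiples. Each of these two functions is a sum of translates of $D_h^k\sigma$, which therefore takes both signs. ∎

**Proposition A.4 (Exact Hardness).** *EVAL is #P-hard for every non-affine admissible $\sigma$ and every $k\ge1$.*

*Proof.* Take $h$ from Lemma A.3(ii), put $\psi=D_h^{k+2}\sigma$, and fix a rational $u_0$ with $\psi(u_0)\ne0$. Give every target the weight $h$, and add players of weights $Ma_1,\dots,Ma_n$. Let $\mathcal I_j$ be the index for the bias $u_0-Mq+jh$. By Equation (1) and the decay of $\psi$,

$$\mathcal I_2-2\mathcal I_1+\mathcal I_0=\mathbb E\,\psi\big(u_0+M(a(T)-q)\big)=\psi(u_0)\lambda_n(t)Z+O(M^{-c}).$$

With $L$ and $\log M$ polynomially large, rounding recovers $Z$. ∎

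### A.2 The Approximation Scheme

Let $\sigma$ be monotone and unbounded. After negation and reflection, $\sigma$ is non-decreasing and $\alpha_+>0$. Its right derivative $\rho$ is bounded, non-negative and right-continuous. It is monotone on each of $J=O(1)$ half-open intervals that partition $\mathbb R$, and it tends to $\alpha_\pm$ at $\pm\infty$.

**Lemma A.5 (Domination).** *There are positive rational constants $C,\delta,R$ such that, for every $y\in\mathbb R$:*

*(i) $\rho(y)\le C\rho(y')$ holds for all $y'\in[y-\delta,y]$, or it holds for all $y'\in[y,y+\delta]$;*

*(ii) $\rho(y)\le C\rho(y')$ holds for all $y'\ge y$ outside $[-R,R]$.*

*Proof.* For (i), consider an interval of the partition on which $\rho$ is non-decreasing and not identically zero. The range $[y,y+\delta]$ works whenever it stays in this interval. If the interval has a finite right end $e$, take $\delta$ so small that $[e-2\delta,e)$ lies in it and $\rho\ge\rho(e-)/2$ there. Then $[y-\delta,y]$ works for the remaining $y$, with $C=2$. Non-increasing intervals are symmetric, and (i) is trivial where $\rho(y)=0$.

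For (ii), take $R$ so large that $\rho\ge\alpha_+/2$ on $(R,\infty)$. If $\alpha_->0$, also arrange $\rho\ge\alpha_-/2$ on $(-\infty,-R)$. If $\alpha_-=0$, then $\rho$ is non-decreasing on $(-\infty,-R)$ for large $R$. Since $\rho$ is bounded, (ii) follows for a large enough $C$. ∎

We store a multiset $\nu$ of rationals as a list of distinct points with their multiplicities, which we call weights. Put $\Phi_\nu(u)=\sum_z\nu(z)\rho(u+z)$.

**Lemma A.6 (Compression).** *Given $\nu$ of total weight at most $2^d$ and $\eta\in(0,1)$, one can compute in polynomial time a multiset $\tilde\nu$ of the same total weight, supported on $O(d^2/\eta)$ points of $\nu$, such that*

$$|\Phi_{\tilde\nu}(u)-\Phi_\nu(u)|\le\eta\,\Phi_\nu(u)\qquad\text{for all }u\in\mathbb R.$$

*Proof.* For each point $z$ of $\nu$, define

$$m_1(z)=\min\{\nu([z-\delta,z]),\,\nu([z,z+\delta])\},\qquad m_2(z)=\min_W\nu([z,\infty)\setminus W),$$

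where $W$ ranges over closed intervals of length $2R$. It suffices to try intervals that start at a point of $\nu$. Let $m(z)=\max\{m_1(z),m_2(z)\}$, which lies in $[1,2^d]$. Lemma A.5 with $y=u+z$ gives

$$m(z)\,\rho(u+z)\le C\,\Phi_\nu(u)\qquad\text{for all }u.\tag{2}$$

We next show that, for every $\tau>0$,

$$\nu(\{z:m(z)\le\tau\})\le C'\tau,\qquad C'=1+2\lceil2R/\delta\rceil.\tag{3}$$

Take the leftmost point of this set and an interval $W$ attaining its value $m_2$. The part of the set outside $W$ weighs at most $\tau$. Cover $W$ by $\lceil2R/\delta\rceil$ intervals of length $\delta$. Within one of them, the points with $\nu([z-\delta,z])\le\tau$ weigh at most $\tau$, as the rightmost such point shows. Symmetrically, so do the points with $\nu([z,z+\delta])\le\tau$. This proves (3).

For $j=0,\dots,d$, let bucket $j$ contain the points with $2^j\le m(z)<2^{j+1}$. Put $\kappa=\eta/(2JC(d+1))$. Scan each bucket from left to right and cut it greedily into maximal runs, each of which is a single point or weighs at most $\kappa2^j$. Two consecutive runs together weigh more than $\kappa2^j$. By (3), a bucket therefore has at most $4C'/\kappa+1$ runs. Form $\tilde\nu$ by moving the weight of each run to its first point.

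Fix $u$. Along bucket $j$, the sequence $\rho(u+z)$ consists of at most $J$ monotone stretches. By (2), its values lie in $[0,C2^{-j}\Phi_\nu(u)]$, so its total variation is at most $2JC2^{-j}\Phi_\nu(u)$. Each run changes $\Phi_\nu(u)$ by at most $\kappa2^j$ times the variation along that run. Each bucket thus contributes an error of at most $2JC\kappa\,\Phi_\nu(u)$. Summing over the $d+1$ buckets proves the lemma. ∎

**Proposition A.7 (Regime A).** *If $k=1$ and $\sigma$ is monotone and unbounded, there is an FPTAS.*

*Proof.* Let $h$ be the target weight and $w_1,\dots,w_n$ the other weights. Let $\nu_{i,t}$ be the multiset of sums $w(T)$ over $T\subseteq[i]$ with $|T|=t$. It is the multiset sum of $\nu_{i-1,t}$ and the translate of $\nu_{i-1,t-1}$ by $w_i$.

Run this recursion, compressing after each step with $\eta=\varepsilon/(4d)$. A relative guarantee that holds for all $u$ is preserved by translations and sums. Hence $\Phi_{\tilde\nu_{n,t}}$ lies between $(1-\eta)^d\Phi_{\nu_{n,t}}$ and $(1+\eta)^d\Phi_{\nu_{n,t}}$, which is within a factor $1\pm\varepsilon$. Now

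$$\mathcal I=\sum_t\lambda_n(t)\sum_z\nu_{n,t}(z)\,D_h\sigma(b+z)=\sum_t\lambda_n(t)\int_0^h\Phi_{\nu_{n,t}}(b+s)\,ds.$$

All these integrals have the same sign, so replacing $\nu_{n,t}$ by $\tilde\nu_{n,t}$ changes the total by at most $\varepsilon|\mathcal I|$. We evaluate the compressed double sum, computing each value of $\sigma$ to within $2^{-L-1}$. Its coefficients sum to one, so this adds an error of at most $2^{-L}$. All stored points are subset sums and all weights are at most $2^d$, so the running time is polynomial. ∎

### A.3 The Intermediate Regime

**Proposition A.8 (Regime B).** *The conclusions of Theorem 3.2(B) hold.*

*Proof.* We first write $\mathcal I$ as the expectation of a function of known, constant sign. Equation (1) does this if $k=1$ and $\sigma$ is monotone, or $k=2$ and $\sigma$ is convex or concave.

A non-affine mirror activation has $\alpha_-=-\alpha_+\ne0$. It is therefore piecewise affine, its axis is rational, and we may assume that it is even. Let $h$ be the target weight and $w_{\rm tot}$ the sum of the other weights. Put $X=w(T)-w_{\rm tot}/2$ and $u=b+w_{\rm tot}/2$. Since $\mu$ is symmetric, $X$ and $-X$ have the same distribution. Thus

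$$\begin{aligned}\mathcal I&=\tfrac12\mathbb E\big[\sigma(X+u+h)-\sigma(X+u)-\sigma(X-u)+\sigma(X-u-h)\big]\\&=\tfrac12\mathbb E\,D_hD_{2u+h}\sigma(X-u-h).\end{aligned}\tag{4}$$

This integrand has constant sign, determined by $h(2u+h)$ and by whether $\sigma$ is convex or concave. SIGN is therefore solved in all cases.

*Upper bound.* Approximate the absolute value of each of the at most $2^d$ terms of the expectation by a non-negative integer multiple of $2^{-L-d-2}$, with error at most $2^{-L-d-2}$. The sum of these integers is a #P function. Every #P function can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$ using an NP oracle (Stockmeyer, 1983; Jerrum et al., 1986). This solves APPROX.

*Lower bound.* The NP-complete problem PARTITION asks whether $A(T)=2a(T)-a([n])$ vanishes for some $T\subseteq[n]$. In the non-mirror cases, Lemma A.3 gives a decaying $g=D_h^k\sigma$ and a rational $u_0$ with $g(u_0)\ne0$. Choosing $b+w(T)=u_0+MA(T)$ yields

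$$\mathcal I=g(u_0)\Pr[A(T)=0]+O(M^{-c}).$$

In the mirror case, choose a rational $h$ with $\sigma(h)\ne\sigma(0)$ and take $b+w(T)=MA(T)$. Equation (4) with $u=0$ gives the same formula with $\sigma(h)-\sigma(0)$ in place of $g(u_0)$. The probability is zero on no-instances and at least $2^{-\mathrm{poly}(n)}$ on yes-instances. For any fixed $\varepsilon<1$, APPROX separates the two once $L$ and $\log M$ are polynomially large. ∎

### A.4 Hardness of the Sign

We use three reductions, according to the behaviour of $g$ at infinity. We state the first for vector weights, for later use in Appendix A.5.

#### A.4.1 Decaying Differences

**Proposition A.9.** *Let $g:\mathbb R^m\to\mathbb R$ be Lipschitz, computable as in Definition 3.1, and take both signs. Suppose that some $\mathbf e\in\mathbb Q^m$ satisfies $g(\mathbf u+s\mathbf e)=O(|s|^{-c})$ as $|s|\to\infty$, uniformly for $\mathbf u$ in bounded sets. Then SIGN is #P-hard for expectations $\mathbb E\,g(\mathbf b+\mathbf w(T))$ with rational vector weights.*

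*Proof.* Fix rational points $\mathbf u_\pm$ and a rational $\gamma>0$ with $g(\mathbf u_-)\le-\gamma$ and $g(\mathbf u_+)\ge\gamma$. Take an instance of Lemma A.1 and an integer $Z_0\in[1,2^n]$, and write $\lambda=\lambda_{n+1}$. Lemma A.2 finds points $\mathbf u,\mathbf u'$ on the segment between $\mathbf u_-$ and $\mathbf u_+$ that satisfy, up to errors $2^{1-L}$,

$$g(\mathbf u)=-\gamma2^{-n}\lambda(t+1)(Z_0-\tfrac12),\qquad g(\mathbf u')=\gamma2^{-n}\lambda(0).$$

Use the bias $\mathbf u$, item players of weights $Ma_i\mathbf e$, and one selector of weight $\mathbf u'-\mathbf u-Mq\mathbf e$. For an item set $U$, the argument of $g$ is $\mathbf u+Ma(U)\mathbf e$ without the selector, and $\mathbf u'+M(a(U)-q)\mathbf e$ with it. The expectation is therefore

$$\lambda(0)g(\mathbf u)+Z\lambda(t+1)g(\mathbf u')+O(M^{-c})=\gamma2^{-n}\lambda(0)\lambda(t+1)(Z-Z_0+\tfrac12)+O(2^{-L}+M^{-c}).$$

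For polynomially large $L$ and $\log M$, its sign decides whether $Z\ge Z_0$. Binary search gives $Z$. ∎

#### A.4.2 Activations with One Flat End

For activations such as GELU, the first difference has a bounded negative dip and a positive limit. To make the dip matter, we construct a sum that is much more likely to equal zero than to be positive, although its positive tail remains hard to count.

**Proposition A.10.** *If $k=1$, $\sigma$ is not monotone, and exactly one of $\alpha_\pm$ is zero, then SIGN is #P-hard.*

*Proof.* We may assume $\alpha_-=0<\alpha_+$. Take $g=D_h\sigma$ from Lemma A.3(iii), and rationals $u_\pm$ with $g(u_-)<0<g(u_+)$. The limit $A=\alpha_+h$ of $g$ at $+\infty$ is computable to $L$ bits in polynomial time, by evaluating $g$ at a large argument.

*Construction.* Let $n'=n+1$ and $\xi\in\{-1,1\}$. Create $n'$ items with numbers $a'_i=2a_i$ for $i\le n$ and $a'_{n'}=-(2q+\xi)$. A non-empty item set $U$ has $a'(U)\ne0$, since this sum is positive or odd. Add two groups $P,Q$ of $N>2n'$ players each. Let $U$ be the set of items in $T$, and define

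$$Y=|P\setminus T|+|Q\cap T|+|U|,\qquad \ell=B(n'-Y)+a'(U),$$

where $B=1+\sum_i|a'_i|$. Then $\ell$ is an integer affine function of the coalition. We have $\ell=0$ exactly when $Y=n'$ and $U=\emptyset$. We have $\ell>0$ exactly when $Y<n'$, or $Y=n'$ and $a'(U)>0$.

*The positive tail is small.* Condition on $p\in(0,1)$. Then $Y$ is a sum of independent indicators, and $\Pr[Y=j]$ is proportional to the $j$-th elementary symmetric polynomial $e_j$ of their odds. All $N$ indicators of one of the groups $P,Q$ have odds at least one. Extending a $j$-set by one element therefore gives $(j+1)e_{j+1}\ge(N-j)e_j$. With $\zeta=n'/(N-n')$, it follows that

$$\Pr[Y<n']\le\frac{\zeta}{1-\zeta}\Pr[Y=n'].$$

Given $Y=n'$, the items and the players of $Q$ are exchangeable, and at most $n'$ of them are present. Hence $\Pr[U\ne\emptyset\mid Y=n']\le n'^2/N$. For $p\in\{0,1\}$, we always have $Y\ge N>n'$. Integrating over $\mu$ shows that, for $N\ge4n'^2$,

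$$\chi:=\frac{\Pr[\ell>0]}{\Pr[\ell=0]}=O(n'^2/N).$$

Choose $N=O(n'^2)$ so that $A\chi\le-g(u_-)$.

*Recovering the count.* The probability that $Y=n'$ and $U$ equals a given $j$-set is the positive, computable rational

$$\pi_j=\sum_{i=0}^{n'-j}\binom Ni\binom N{n'-j-i}\lambda_{2N+n'}(N+n'-2i).$$

Choose the weights and bias so that $b+w(T)=\theta+M\ell$. Uniformly for $\theta$ between $u_-$ and $u_+$,

$$\mathcal I=\pi_0\,\big(g(\theta)+A\chi\big)+O(M^{-c}).$$

The SIGN oracle thus supplies the queries of Lemma A.2 for $G(\theta)=g(\theta)+A\chi$. Evaluating $g$ at the resulting point gives $\chi$, and hence $\Pr[\ell>0]=\pi_0\chi$, to any polynomial number of bits.

The events $\ell>0$ for $\xi=-1$ and $\xi=1$ differ exactly when $Y=n'$ and $U$ consists of item $n'$ and a subset-sum solution. Their probabilities differ by $\pi_{t+1}Z$, which yields $Z$. ∎

#### A.4.3 Piecewise-Affine Activations

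Let $\sigma$ be piecewise affine, not monotone, and not a mirror activation. Fix a rational $h>0$ smaller than all gaps between its breakpoints, and put $g=D_h\sigma$. The graph of $g$ consists of plateaus joined by affine ramps, and the plateau heights are $h$ times the successive slopes of $\sigma$. In particular, $g$ takes both signs. After a translation, its outermost breakpoints are $\pm r_0$.

**Lemma A.11 (An Asymmetric Balanced Pair).** *There are rationals $u,u'$, neither a breakpoint of $g$, with $g(u)+g(u')=0$, $g'(u')\ne0$ and $|u|>|u'|$.*

*Proof.* After negation, $\min g=-\gamma$ and $\max g\ge\gamma>0$. Call a rational $y\in(0,\gamma)$ *generic* if neither $y$ nor $-y$ is a value of $g$ at a breakpoint. Preimages of $\pm y$ then exist, are rational, are not breakpoints, and have non-zero slope. If a preimage of $y$ and a preimage of $-y$ differ in absolute value, they form the required pair.

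Otherwise, for every generic $y$, the values $y$ and $-y$ have unique and opposite preimages. The continuous function $\bar g=\min(g,\gamma)$ then takes a dense set of its values only once, so it is monotone. The opposite preimages make it odd. After reflection, it is non-decreasing.

It follows that $g=-\gamma$ on $(-\infty,-r_0]$. Since $-r_0$ is a breakpoint, $\bar g>-\gamma$ on $(-r_0,\infty)$. By oddness, $\bar g<\gamma$ on $(-\infty,r_0)$, so $g=\bar g$ there. As $g$ is continuous and constant from $r_0$ on, $g=\bar g$ everywhere.

Monotonicity of $g$ makes the slopes of $\sigma$ monotone, so $\sigma$ is convex or concave. Oddness of $g$ says that $\sigma(z)-\sigma(h-z)$ has period $h$. This function is eventually affine, hence constant, and it vanishes at $h/2$. So $\sigma$ is a mirror activation, a contradiction. ∎

**Proposition A.12.** *For such $\sigma$ and $k=1$, SIGN is #P-hard.*

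*Proof.* We first build a constant-size gadget whose expectation is nearly zero and in which exactly one coalition lands on a breakpoint. We then attach the counting instance.

*The gadget.* Take $u,u'$ from Lemma A.11 and put $r=|u|+r_0$. Exactly one breakpoint $u^*$ is at distance $r$ from $u$. All others are closer to $u$, and every breakpoint is at distance less than $r$ from $u'$.

Add $N$ players of weight $r/N$ and $N$ players of weight $-r/N$, and let $Y$ be their contribution. Add a selector with indicator $s$, and put

$$X=u+s(u'-u)+Y.$$

Let $N$ be a prime exceeding the denominators of $(z-u)/r$ and $(z-u')/r$ for all breakpoints $z$. These ratios are non-zero, so $Y/r$ can equal one of them only if $Y=\pm r$. Consequently, $X$ is a breakpoint for exactly one gadget coalition. That coalition has $s=0$, size $N$ and $X=u^*$. All other values of $X$ are at distance at least $\delta/N$ from every breakpoint, where the rational $\delta>0$ does not depend on $N$. We also take $\delta$ smaller than all gaps between breakpoints.

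Let $g'$ denote the left derivative, and put $B_0=\mathbb E\,g(X)$ and $B_1=\mathbb E[s\,g'(X)]$. Given $p$, the variable $Y$ is independent of $s$ and has mean zero. Hoeffding's inequality gives $\Pr[|Y|\ge y]\le2\exp(-Ny^2/r^2)$. Moreover, $|Y|\le r$, the function $g$ is affine near $u$ and near $u'$, and $\Pr[s=1]=1/2$ by the symmetry of $\mu$. Therefore

$$|B_0|=\big|B_0-\tfrac12(g(u)+g(u'))\big|\le e^{-\Omega(N)},\qquad \big|B_1-\tfrac12g'(u')\big|\le e^{-\Omega(N)}.$$

Fix the prime $N$, once and for all, so that $B_1\ne0$ and $|B_0|\le|B_1|\delta/(8N)$.

*The reduction.* Add items of weights $\eta a_i$. For $q'\in\{q-1,q,q+1\}$, use the bias $u-\eta q'$, and give the selector the weight $u'-u+\theta$. With $U$ the set of present items and $V=a(U)-q'$, the argument of $g$ is $X+s\theta+\eta V$.

Let $\Lambda$ be a Lipschitz constant of $g$. Choose a rational $\eta>0$ of polynomial length such that

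$$\eta|V|\le\frac{\delta}{2N}\quad\text{and}\quad\eta\Lambda|V|\le\frac{|B_1|\delta}{8N}\qquad\text{for all }U.$$

For $|\theta|\le\delta/(2N)$, the function $g$ is affine over the range of arguments of each gadget coalition, except the one at $u^*$. Writing $\Gamma\ne0$ for the jump in slope at $u^*$, we obtain exactly

$$\mathcal I=B_0+B_1\theta+\eta\,\mathbb E[g'(X)V]+\eta\,\Gamma H(q'),$$

$$H(q')=\sum_{U\subseteq[n]}\lambda_{n+2N+1}(N+|U|)\max\{a(U)-q',0\}.$$

The term $\mathbb E[g'(X)V]$ is computable in polynomial time, because the gadget has constant size and $V$ is affine in the item indicators. The two terms containing $\eta$ together equal the change in $\mathcal I$ caused by adding $\eta V$, so their sum has absolute value at most $\eta\Lambda\max|V|$. The affine function $\theta\mapsto\mathcal I$ thus has its root in $[-\delta/(4N),\delta/(4N)]$.

Lemma A.2 finds this root, and therefore $H(q')$, to any polynomial number of bits. Finally,

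$$H(q-1)-2H(q)+H(q+1)=\lambda_{n+2N+1}(N+t)\,Z,$$

which yields $Z$. ∎

*Proof of Theorem 3.2.* Propositions A.4, A.7 and A.8 give exact hardness, (A) and (B).

In case (C) with $k\ge2$, Lemma A.3 provides a decaying $D_h^k\sigma$ that takes both signs, and Proposition A.9 applies. In case (C) with $k=1$, the activation is neither monotone nor a mirror activation. If $\alpha_-=\alpha_+=0$, Lemma A.3 and Proposition A.9 apply again. If exactly one of these slopes is zero, Proposition A.10 applies. Otherwise $\sigma$ is piecewise affine by condition 4, and Proposition A.12 applies. ∎

### A.5 Fixed-Size ReLU Networks

*Proof of Theorem 3.3.* In the two stated special cases, $\mathbf n\ne\mathbf 0$, and $\mathbf n^{\mathsf T}(\mathbf W\mathbf z+\mathbf b)$ ranges over all rational affine functions of $\mathbf z$. Affine summands do not affect indices of order $k\ge2$. The problems are therefore those for $\sigma$-neurons.

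Assume now that neither special case holds. Call a common facet of two cells a *crease* if the gradients of $F$ on the two cells differ. By continuity, their difference is normal to the crease. Restricting $F$ to a rational line gives a piecewise-affine activation, and every neuron with that activation is a network with head $F$.

*Case $k\ge3$.* A rational line that crosses a crease transversally gives a non-affine activation. Theorem 3.2(C) applies.

*Case $k=2$.* If all creases had the same normal direction $\mathbf n$, all gradients would differ by multiples of $\mathbf n$, which is the excluded special case. So there are two creases with linearly independent rational normals $\mathbf n_1,\mathbf n_2$. Near a rational relative interior point $\mathbf u_j$ of crease $j$, the head is an affine function plus $\Gamma_j\,\mathrm{ReLU}(\mathbf n_j^{\mathsf T}(\mathbf u-\mathbf u_j))$, with $\Gamma_j\ne0$.

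Choose rational target weights $\mathbf h_1,\mathbf h_2$ of length $O(\tau)$ such that

$$\mathbf n_1^{\mathsf T}\mathbf h_1=\mathbf n_2^{\mathsf T}\mathbf h_1=\tau,\qquad \mathbf n_1^{\mathsf T}\mathbf h_2=\tau\operatorname{sgn}\Gamma_1,\qquad \mathbf n_2^{\mathsf T}\mathbf h_2=-\tau\operatorname{sgn}\Gamma_2.$$

For a small fixed $\tau>0$, the function $g=D_{\mathbf h_1}D_{\mathbf h_2}F$ takes the values $\tau|\Gamma_1|$ and $-\tau|\Gamma_2|$ at the points $\mathbf u_j-(\mathbf h_1+\mathbf h_2)/2$. Let $\mathbf e$ be a rational direction parallel to no hyperplane of the arrangement. For bounded $\mathbf u$ and large $|s|$, the four points defining $g(\mathbf u+s\mathbf e)$ lie in one cell, so this value is zero. Proposition A.9 applies.

*Case $k=1$.* We claim that some crease has linearly independent gradients on its two sides. Suppose not. Then, at every crease, both gradients are normal to the crease. Since the special case is excluded, there are two cells with linearly independent gradients $\boldsymbol\gamma_1,\boldsymbol\gamma_2$. Take interior points $\mathbf z_1,\mathbf z_2$ of these cells, and a point $\mathbf z$ with $\boldsymbol\gamma_j^{\mathsf T}(\mathbf z-\mathbf z_j)=0$ for $j=1,2$.

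After a small generic translation of all three points, $\mathbf z$ is interior to a cell, and both segments from $\mathbf z_j$ to $\mathbf z$ cross hyperplanes transversally and one at a time. The first crease on segment $j$ would have normal $\boldsymbol\gamma_j$, contradicting transversality. So neither segment crosses a crease, and the gradient at $\mathbf z$ equals both $\boldsymbol\gamma_1$ and $\boldsymbol\gamma_2$. This contradiction proves the claim.

At such a crease, choose a rational direction whose inner products with the two gradients are $-1$ and $2$. Restrict $F$ to the line in this direction through a rational relative interior point of the crease. The resulting activation has adjacent slopes $-1$ and $2$, so it is not monotone. In a mirror activation, adjacent slopes of opposite signs meet on the axis and have equal magnitude, so it is not a mirror activation either. Theorem 3.2(C) applies. ∎

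### A.6 A Single Attention Layer

*Proof of Theorem 4.1.* Computing the number $Z$ of inputs accepted by a Boolean circuit on $n$ bits is #P-hard. Given an integer $Z_0\in[1,2^n]$, build a NAND circuit on $n+2$ bits as follows. If the first bit is zero, it runs the given circuit and ignores the spare bit. If the first bit is one, it accepts the first $2^{n+1}-2Z_0+1$ strings of the remaining bits. Its accepted inputs outnumber its rejected inputs by $4(Z-Z_0)+2$.

Introduce a player for each wire. For a gate with inputs $z_1,z_2$ and output $z_3$, introduce four players $y_{00},y_{01},y_{10},y_{11}$ and the standard equations

$$y_{00}+y_{01}+y_{10}+y_{11}=1,\quad z_1=y_{10}+y_{11},\quad z_2=y_{01}+y_{11},\quad z_3=1-y_{11}.$$

Let $N$ be the number of players so far. Give each of them a twin, with the equation $z+\bar z=1$. Finally, add $k$ targets, each with the equation $z=1$. The Boolean solutions correspond bijectively to the inputs of the circuit, and each contains exactly $N$ of the $2N$ non-target players.

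Write the system as $\boldsymbol\ell(\mathbf z)=\mathbf 0$. All coefficients and constants of the affine map $\boldsymbol\ell$ lie in $\{-1,0,1\}$. Let $\omega(\mathbf z)=z_{\rm out}-\bar z_{\rm out}$, and let $\boldsymbol\ell^{(\beta)}$ consist of $\beta$ copies of $\boldsymbol\ell$. Using three coordinate blocks, define

$$\mathbf h_1=(\boldsymbol\ell^{(\beta)},\mathbf 0,0),\qquad \mathbf h_2=(\mathbf 0,\boldsymbol\ell^{(\beta)},\omega),$$

$$\mathbf W_Q(\mathbf r,\mathbf r',s)=(\mathbf r,\mathbf 0,0),\quad \mathbf W_K(\mathbf r,\mathbf r',s)=(-\mathbf r',\mathbf 0,0),\quad \mathbf W_V(\mathbf r,\mathbf r',s)=(\mathbf 0,\mathbf 0,s).$$

Read out the last coordinate at position one. All parameters are ternary. The logits at that position are $0$ and $-\beta\|\boldsymbol\ell\|_2^2$, so

$$f(\mathbf z)=\frac{\omega(\mathbf z)}{1+\exp(\beta\|\boldsymbol\ell(\mathbf z)\|_2^2)}.$$

On Boolean inputs, $f$ is within $e^{-\beta}$ of $\tfrac12\omega\cdot\mathbb 1[\boldsymbol\ell=\mathbf 0]$. The latter game vanishes unless all targets are present, so its index is $\lambda_{2N}(N)\,(2(Z-Z_0)+1)$. The coefficients of $v$ in the definition of $\mathcal I$ have absolute sum $2^k$. Hence

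$$\big|\mathcal I-\lambda_{2N}(N)\,(2(Z-Z_0)+1)\big|\le2^ke^{-\beta}.$$

A polynomially large $\beta$ makes the right-hand side smaller than $\lambda_{2N}(N)/2$. The network then has polynomial size, and SIGN decides whether $Z\ge Z_0$. Binary search recovers $Z$. ∎
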